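# Limits of Distance-Based Architectures for Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study node classification on the sparse contextual stochastic block model. We ask how much is lost by a classifier that knows the features of nearby nodes and their distances from the root, but not which of these nodes are adjacent. This is the class over which Baranwal, Fountoulakis and Jagannath define asymptotic local Bayes optimality. We show that the loss can be total. For every $C\ge3$ and $\epsilon>0$, there is a $C$-class model with one binary feature per node on which a two-layer message-passing network has accuracy at least $1-\epsilon$, while every distance-based classifier, of any radius, has accuracy at most $1/C+\epsilon$ in the local limit. Among models with equal expected degrees, neither the two layers nor the three classes can be reduced. In particular, for two classes, a distance-weighted sum always explains at least half as much variance as belief propagation. The separation follows from a general lower bound, which also allows structural encodings and identifies a spectral threshold for distance-based classification. The results extend to logarithmic radii on finite graphs.

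## 1 Introduction

Many graph neural networks (GNNs) separate propagation from non-linear computation [3, 4]. They pool features over a large neighbourhood, using weights determined by the graph, and pass the result to a classifier. This allows a large receptive field without a deep network. It is natural to ask what this design costs statistically.

Baranwal, Fountoulakis and Jagannath [1] study such an architecture on the contextual stochastic block model (CSBM) [5] with constant expected degree. Their benchmark is the class $\mathcal C_\ell$ of classifiers that receive the features of all nodes within distance $\ell$ of the root, together with their distances from it. They derive a rule in which each node contributes one message, attenuated according to its distance. One could try to improve this rule through better messages, a non-linear readout or a larger radius. In this work, we bound what all such improvements can achieve together.

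**Related Work.** The closest work is that of Baranwal [2]. It observes that for $\ell\ge2$ the rule of [1] is Bayes only for a factorized likelihood and differs from belief propagation. It also certifies an instance where a third hop raises the error by at least $0.037$. These results concern one rule and two classes, and leave open whether another member of $\mathcal C_\ell$ closes the gap. Our bounds apply to the whole class and do not use the optimality theorem of [1]. Chen, Chen and Bruna [6] separate GNNs from graph-augmented MLPs in expressive power and compare them experimentally on community detection. We prove a separation in misclassification probability.

A related question arises for broadcasting on trees, where only a distant generation is observed. The threshold for recovering the root from the label counts of that generation is the Kesten–Stigum threshold [7, 8]. Using the positions of the labels can beat it [9], although not under sufficiently strong observation noise [10]. With many classes and some revealed labels, a local algorithm achieves constant accuracy below this threshold [11]. In our setting all generations are observed jointly, including those next to the root, so the impossibility results for a distant generation do not apply. Moreover, our main example lies far *above* the Kesten–Stigum threshold.

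Several ideas in the proofs have earlier sources. Linear estimators on trees appear in [12, 13]. The contraction argument for two classes follows [14, 15]. Distributions of shuffled samples are studied in [16], and the use of uninformative samples as cover comes from [17]. Our last example uses non-linear amplification of a sparse signal, as in [18].

**Our Contributions.**

1. We bound the accuracy of every distance-based classifier in terms of the signal carried by individual nodes (Theorem 1). The bound allows arbitrary feature distributions and structural encodings with finitely many values. For weak features it gives a threshold that is sharp apart from the case of equality (Corollary 1.1).
2. We show that three classes and two hops suffice for the largest possible gap between distance-based classification and message passing (Theorem 2).
3. We show that this gap cannot occur for two classes of equal expected degree (Theorem 3).
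4. We give a second separation in a fully symmetric model with many classes (Theorem 4).

## 2 Architecture

Let $u$ be the node to be classified. Let $N_k$ be the *shell* of nodes at distance exactly $k$ from $u$. Let $G_\ell$ be the rooted graph induced on $N_0\cup\dots\cup N_\ell$, without its features. Our lower bounds apply to the following family.

**Architecture 1 (decoupled).** Compute from $G_\ell$ a code $e(v)\in[K]$ for each node $v$. For arbitrary measurable maps $\phi_k$ and $\Psi$, of any width, set
$$
M_k=\sum_{v\in N_k}\phi_k(X_u,X_v,e(v)),\qquad \hat y_u=\Psi(G_\ell,M_0,\dots,M_\ell).
$$

The architecture of [1] is an instance with $K=1$. Larger $K$ allows bucketed degrees, quantized propagation weights and other structural encodings. Some limit on precision is necessary, since one sum with unrestricted real weights can encode every binary feature in the neighbourhood.

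Our main upper bound uses scalar messages. Write $\mathrm{ch}(v)$ for the children of $v$. On a general graph, these are the neighbours of $v$ other than the recipient of its message.

**Architecture 2 (edge products).** Given $\zeta(x,x')=c_1xx'+c_2x+c_3$, scalars $\Delta,\theta>0$ and $g\in\mathbb R^C$, set
$$
H^{(1)}_v=\frac1\Delta\sum_{w\in \mathrm{ch}(v)}\zeta(X_v,X_w),\qquad H^{(r+1)}_v=\frac1{\Delta\theta}\sum_{w\in \mathrm{ch}(v)}H^{(r)}_w .
$$
The $r$-layer network outputs the class $c$ for which $g(c)$ is closest to $H_u^{(r)}$.

Up to scaling, $H_u^{(r)}$ is the sum of $H^{(1)}_v$ over $N_{r-1}$. Thus Architecture 2 is a distance-based readout preceded by a single exchange between adjacent nodes.

## 3 Theoretical Analysis and Discussion

### 3.1 Local and Pooled Classifiers

Let $\mathcal L_\ell$ be the class of all classifiers that depend on the feature-decorated ball of radius $\ell$, up to rooted isomorphism. On a tree, its best member is computed by belief propagation.

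**Definition 3.1.** A classifier in $\mathcal L_\ell$ is *$K$-pooled* if, for each $G_\ell$, every shell can be partitioned into at most $K$ *cells* so that permuting the features within a cell never changes the output. We denote this class by $\mathcal C_{\ell,K}$.

The partition may depend on $G_\ell$ in any way, but not on the features. Architecture 1 is $K$-pooled, and
$$\mathcal C_\ell\subseteq\mathcal C_{\ell,1}\subseteq\mathcal C_{\ell,K}\subseteq\mathcal L_\ell .$$

### 3.2 Data Model

The $n$ nodes have independent uniform labels $y_v\in[C]$. Given the labels, nodes of classes $i$ and $j$ are joined independently with probability $b_{ij}/n$. Each node independently draws a feature $X_v$ with density $\rho_{y_v}$ relative to a base measure.

Throughout, $B=(b_{ij})$ is symmetric with positive entries, and **all classes have the same expected degree** $\Delta=C^{-1}\sum_jb_{ij}$. Then $P=B/(C\Delta)$ is symmetric and stochastic. For $C=2$ this is the binary symmetric model of [1].

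The local limit is a Galton–Watson tree $T$ with $\mathrm{Poi}(\Delta)$ offspring. The root $u$ has a uniform label, a child of a class-$i$ node has class $j$ with probability $P_{ij}$, and features are drawn as above. We write $\mathcal E(h)$ for the probability that $h$ misclassifies the root in this limit, and $\mathcal E(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E(h)$. A random guess has error $1-1/C$.

### 3.3 Lower Bound

For a signed density $d$, let $\|d\|^2=\int d^2/\min_c\rho_c$, with $0/0=0$. Define
$$
s_k=\Delta^k\max_{a,b}\Big\|\sum_c\big((P^k)_{ac}-(P^k)_{bc}\big)\rho_c\Big\|^2,\qquad S_\ell=\sum_{k=0}^\ell s_k .
$$
Thus $s_k$ is the signal in one feature at distance $k$, multiplied by the expected number of such features. Let $\tau<1$ be the largest total variation distance between two rows of $P$.

**Theorem 1 (Lower bound for pooled classifiers).** *If $\Delta\ge2$, then for all $\ell\ge0$ and $K\ge1$,*
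$$
\mathcal E(\mathcal C_{\ell,K})\ \ge\ 1-\frac1C-\frac{\sqrt{KS_\ell}}{1-\tau}.
$$

A pooled classifier can form arbitrary non-linear combinations of many dependent features. Nevertheless, its advantage is controlled by the laws of single features given the root label. The radius enters only through $S_\ell$.

To see when the bound is uniform in $\ell$, fix $P$ and densities $\rho_c$ that are not all equal, with average $\bar\rho$. Call an eigenvalue of $P$ *visible* if it has an eigenvector $\varphi\perp\mathbf 1$ with $\sum_c\varphi(c)\rho_c\neq0$ in $L^1$. Let $\theta_*$ be the largest modulus of a visible eigenvalue.

**Corollary 1.1 (Threshold for weak features).** *Let $\Delta\ge2$, and use the feature densities $(1-\delta)\bar\rho+\delta\rho_c$ with $0<\delta\le1/2$.*

1. *If $\Delta\theta_*^2<1$, then $\mathcal E(\mathcal C_{\ell,K})\ge1-1/C-O(\delta\sqrt K)$, uniformly in $\ell$.*
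2. *If $\Delta\theta_*^2>1$, there is $c_0>0$, independent of $\delta$, such that $\mathcal E(\mathcal C_\ell)\le1-1/C-c_0$ for all $\ell\ge\ell_0(\delta)$.*

The relevant eigenvalue is therefore the largest visible one, which can be much smaller than the second eigenvalue of $P$.

### 3.4 Comparative Study

Message passing can exploit invisible eigenvalues. This gives our main result.

**Theorem 2 (Maximal separation).** *For every $C\ge3$ there is $\Delta_0=\Delta_0(C)$ such that, for every $\Delta\ge\Delta_0$ and $0<\delta\le1/2$, some $C$-class CSBM with expected degree $\Delta$ and features in $\{\pm1\}$ has the following properties.*

1. *For all $\ell$ and $K$, we have $\mathcal E(\mathcal C_{\ell,K})\ge1-1/C-6\delta\sqrt K$.*
2. *For every $r\ge2$, Architecture 2 with $r$ layers achieves error at most $\Delta_0/\Delta+\delta^{-4}(\Delta_0/\Delta)^{r-1}$.*
3. *For some finite $r$, we have $\mathcal E(\mathcal L_r)\le2e^{-\Delta/\Delta_0}$.*

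Take $r=2$ and $\delta=\Delta^{-1/5}$, and let $\Delta$ grow. For every $C\ge3$ and every fixed $K$ we obtain
$$
\sup_{\text{models}}\Big[\inf_{\ell}\mathcal E(\mathcal C_{\ell,K})-\mathcal E(\mathcal L_2)\Big]=1-\frac1C .
$$
No larger gap is possible.

If more layers are allowed, part 3 gives error $\epsilon$ at degree $O_C(\log(1/\epsilon))$, however small $\delta$ is. This order is optimal when the features are weak, because the root is isolated with probability $e^{-\Delta}$.

The construction has a weak visible eigenvector $f$ and a strong invisible eigenvector $g$. Theorem 1 confines pooled classifiers to the signal along $f$. However, the product of two *adjacent* features has conditional mean proportional to the entrywise square $f^2$, which has a component along $g$. Subsequent layers amplify that component.

Two hops are necessary, since a tree of depth one is a star and so $\mathcal E(\mathcal C_1)=\mathcal E(\mathcal L_1)$. We now show that three classes are necessary too.

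Let $C=2$, with labels $\pm1$. Let $\theta$ be the second eigenvalue of $P$, and put $\kappa=\Delta\theta^2$. Set $t=(\rho_+-\rho_-)/(\rho_++\rho_-)$ and $r_0=\mathbb E\,t(X_u)^2$. We assume $r_0<1$, since otherwise $X_u$ determines $y_u$. Define $r_k$ and $L_\ell$ by
$$
\frac{r_{k+1}}{1-r_{k+1}}=\frac{r_0}{1-r_0}+\kappa r_k,\qquad
L_\ell=\sum_{k=0}^\ell\frac{\theta^k\prod_{i=\ell-k}^{\ell}(1-r_i)}{1-r_0}\sum_{v\in N_k}t(X_v).
\tag{1}
$$
Let $R_\ell$ be the variance of the conditional mean of $y_u$ given the whole decorated ball of radius $\ell$. This is the variance explained by belief propagation.

**Theorem 3 (Two classes).** *For all $\Delta$, $\theta$, $\rho_\pm$ and $\ell\ge1$,*
$$
1-\mathbb E(y_u-L_\ell)^2=r_\ell\ \ge\ \tfrac12R_\ell .
$$
*Moreover, with $\mathcal E^*=\mathcal E(\mathcal L_\ell)$,*
$$
\mathcal E(\mathcal C_\ell)\le\Big(2+\log\frac1{4\mathcal E^*(1-\mathcal E^*)}\Big)^{-1}.
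$$

So if belief propagation has a constant advantage over guessing, then so does a distance-based classifier of the same radius. If the error of the former tends to zero, so does that of the latter.

The uniformity in $\ell$ in Theorem 2 relies on $g$ being exactly invisible. With many classes, no such alignment is needed. Consider the planted partition matrix
$$P=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/C,\qquad 0<\theta<1,$$
with *keyword features* $X_v\in\{0,1\}^C$. Given $y_v$, the coordinates are independent. Coordinate $y_v$ equals one with probability $(1+q)/2$, and every other coordinate does so with probability $q\in(0,1)$.

**Theorem 4 (Symmetric separation).** *In this model, if $\Delta\ge2$ and $\kappa=\Delta\theta^2<1$, then for all $\ell$ and $K$,*
$$
1-\mathcal E(\mathcal C_{\ell,K})\le\frac1{\log C}\Big(\log2+\frac{3K}{2q(1-\theta)^2(1-\kappa)}\Big).
$$
*For $\theta=(\log C)^{-2}$, $\Delta=(\log C)^4/2$ and $q=(\log\log C)^{-2}$, this is $O(K(\log\log C)^2/\log C)$. For the same parameters, a two-layer message-passing network has error at most $1/C$ once $C$ is large enough.*

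### 3.5 Non-asymptotic Setting

Let $\mathcal E_n(h)$ be the error of $h$ at a uniform node of the $n$-node graph. The usual coupling with a branching process [19, 20] gives the following.

**Proposition 3.2.** *Fix a model with $\Delta>1$ and a constant $c>0$ with $c\log\Delta<1/2$. Uniformly over $\ell\le c\log n$ and $h\in\mathcal L_\ell$,*
$$|\mathcal E_n(h)-\mathcal E(h)|=O(n^{-\xi}),\qquad \xi=\tfrac14-\tfrac12c\log\Delta .$$

In particular, the separations hold on finite graphs against all pooled classifiers of radius at most $c\log n$. This includes the range $c\log\Delta<1/4$ considered in [1].

## 4 Proofs

### 4.1 Preliminary Results

We use the standard moment formulas and Bernstein's inequality for compound Poisson sums.

**Fact 4.1.** *Let $Y=\sum_{i\le N}\xi_i$, where $N\sim\mathrm{Poi}(\mu)$ is independent of the i.i.d. variables $\xi_i$. Then $\mathbb EY=\mu\mathbb E\xi_1$ and $\operatorname{Var}Y=\mu\mathbb E\xi_1^2$. If $|\xi_1|\le1$ and $x>0$, each of the events $\pm(Y-\mathbb EY)\ge x$ has probability at most $\exp(-x^2/(2\mu+2x))$.*

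The next lemma is the main tool for Theorem 1. It shows that changes to the feature distributions within a cell can cancel one another.

**Lemma 4.2.** *Let a finite set $V$ be partitioned into non-empty cells $A$. Let $F$ be a $[0,1]$-valued function of $(X_v)_{v\in V}$ that is invariant under permutations within cells. For $y\in[C]^V$, let $\mathbb E_y$ denote expectation for independent $X_v\sim\rho_{y_v}$. Given $y,y'$, put*
$$d_v=\rho_{y_v}-\rho_{y'_v},\qquad D_A=\sum_{v\in A}d_v,\qquad m_A=|\{v\in A:y_v\ne y'_v\}|.$$
*If $s_0<\infty$, then*
$$
|\mathbb E_yF-\mathbb E_{y'}F|\le\frac12\Big(\sum_A\frac{\|D_A\|^2+2s_0^2m_A}{|A|}\Big)^{1/2}.
$$

*Proof.* For $s\in[0,1]$, let $p_v=\rho_{y'_v}+sd_v$, and let $\Phi(s)$ be the mean of $F$ for independent $X_v\sim p_v$. It suffices to bound $|\Phi'(s)|$ by the right-hand side. We have $p_v\ge\min_c\rho_c$, and convexity gives $\|p_w-p_v\|\le\sqrt{s_0}$.

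Let $F_v(x)$ be the mean of $F$ with $X_v=x$ fixed. Let $F_{vw}(x,z)$ be its mean with $X_v=x$ and $X_w=z$ fixed. Then $\Phi'(s)=\sum_v\int F_vd_v$.

If $v\ne w$ share a cell, then $F_{vw}(x,z)=F_{vw}(z,x)$, and therefore
$$F_v(x)-F_w(x)=\int F_{vw}(x,z)(p_w-p_v)(z)\,dz .$$
Averaging this identity over $w$ in the cell of $v$ gives
$$
\Phi'(s)=\sum_A\frac1{|A|}\Big[\sum_{w\in A}\int F_wD_A+\sum_{\substack{v,w\in A\\v\ne w}}\iint F_{vw}(x,z)\,d_v(x)\,(p_w-p_v)(z)\,dx\,dz\Big].
\tag{2}
$$

Consider the first two orders of the Hoeffding decomposition [21],
$$\tilde F_w=F_w-\Phi(s),\qquad \tilde F_{vw}(x,z)=F_{vw}(x,z)-F_v(x)-F_w(z)+\Phi(s).$$
Let $\sigma_w$ and $\sigma_{vw}$ be their $L^2$ norms under $p_w$ and $p_v\otimes p_w$. Indexed by singletons and unordered pairs, these functions are mutually orthogonal projections of $F$. Hence
$$
\sum_w\sigma_w^2+\frac12\sum_{v\ne w}\sigma_{vw}^2\le\operatorname{Var}F\le\frac14 .
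\tag{3}
$$

Each of $D_A$, $d_v$ and $p_w-p_v$ integrates to zero. So we may replace $F_w,F_{vw}$ by $\tilde F_w,\tilde F_{vw}$ in (2). By Cauchy–Schwarz, the single integral is at most $\sigma_w\|D_A\|$ in absolute value, and the double integral is at most $\sigma_{vw}s_0\mathbb 1(y_v\ne y'_v)$. A second application of Cauchy–Schwarz, using (3), gives
$$
\Phi'(s)^2\le\frac14\sum_A\frac{|A|\,\|D_A\|^2+2s_0^2m_A(|A|-1)}{|A|^2}.\qquad\square
$$

Next we control how many close relatives a partition can place in the same cell. Let $j(v,w)$ be the depth of the last common ancestor of $v$ and $w$, so that $j(v,v)$ is the depth of $v$.

**Lemma 4.3.** *Let $\Delta\ge2$, and partition $N_k$ into at most $K$ non-empty cells in any way that depends on $T$. For $0\le j\le k$, set*
$$\Pi_{k,j}=\sum_{A}\frac{|\{(v,w)\in A^2:j(v,w)=j\}|}{|A|}.$$
*Then $\Pi_{k,k}\le K$ and $\mathbb E\,\Pi_{k,j}\le K(j+3)\Delta^{k-j}$.*

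*Proof.* The quantity $\Pi_{k,k}$ is the number of cells. Now let $r=k-j\ge1$. Let $M$ be the largest number of descendants in $N_k$ of a node in $N_j$, with $M=0$ if $N_j$ is empty. For each $v$, at most $M$ nodes $w\in N_k$ have $j(v,w)=j$. Hence $\Pi_{k,j}\le KM$.

Put $x=(\Delta-1)\Delta^{-r}$ and $\psi_i=\log\mathbb Ee^{x|N_i|}$. Then $\psi_0=x$ and $\psi_{i+1}=\Delta(e^{\psi_i}-1)$. Since $1/(e^z-1)\ge1/z-1/2$ for $z>0$, induction gives
$$\frac1{\psi_i}\ge\frac{\Delta^{r-i}-1/2}{\Delta-1}\qquad(0\le i\le r).$$
Thus $\psi_r\le2(\Delta-1)$. Using Jensen's inequality and bounding the maximum by a sum,
$$
x\,\mathbb EM\le\log(1+\Delta^je^{\psi_r})\le\log2+j\log\Delta+2(\Delta-1)\le(j+3)(\Delta-1).
$$
Dividing by $x$ proves the claim. $\square$

We will also use that, for $0\le x<1$,
$$\sum_{j\ge0}(j+3)x^j\le\frac3{(1-x)^2}.\tag{4}$$

### 4.2 The Lower Bound

**Theorem 1 (restated).** *For $\Delta\ge2$, every $h\in\mathcal C_{\ell,K}$ has accuracy at most $1/C+\sqrt{KS_\ell}/(1-\tau)$.*

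*Proof.* We may assume $s_0\le1$, since otherwise the bound is trivial. Fix a class $a$. Given $T$, construct two labellings $y,y'$ with $y_u=a$ and $y'_u=1$. Independently for each child of a node $z$, draw its pair of labels from a maximal coupling of rows $y_z$ and $y'_z$ of $P$. Each labelling has the correct law given its root label, and
$$\Pr(y_z\ne y'_z\mid T)\le\tau^j\qquad(z\in N_j).$$

Use the notation of Lemma 4.2, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Take distinct $v,w\in N_k$ with last common ancestor $z\in N_j$. Given $T,y_z,y'_z$, the signed densities $d_v$ and $d_w$ are independent, with common mean
$$\sum_c\big((P^{k-j})_{y_zc}-(P^{k-j})_{y'_zc}\big)\rho_c .$$
This mean vanishes if $y_z=y'_z$. Therefore
$$\mathbb E[\langle d_v,d_w\rangle\mid T]\le\tau^j\Delta^{-(k-j)}s_{k-j}.$$
The same bound holds for $v=w$ with $j=k$. Also, $\mathbb E[m_A\mid T]\le\tau^k|A|$ for every cell $A\subseteq N_k$.

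Summing over the cells of $h$ and using Lemma 4.3,
$$
\mathbb E\sum_A\frac{\|D_A\|^2+2s_0^2m_A}{|A|}
\le K\sum_{k=0}^\ell\Big[\sum_{j<k}(j+3)\tau^js_{k-j}+\tau^k(s_0+2s_0^2)\Big]
\le\frac{3KS_\ell}{(1-\tau)^2}.
$$
The last step uses $s_0+2s_0^2\le(k+3)s_0$ and (4).

Apply Lemma 4.2 to $F=\mathbb 1(h=a)$, conditionally on $T,y,y'$. By Jensen's inequality,
$$\Pr(h=a\mid y_u=a)\le\Pr(h=a\mid y_u=1)+\frac{\sqrt3}2\cdot\frac{\sqrt{KS_\ell}}{1-\tau}.$$
Now average over $a$. The left side becomes the accuracy, and the first term on the right becomes $1/C$. $\square$

*Proof of Corollary 1.1.* The weakened densities are at least $\bar\rho/2$, and $\rho_c\le C\bar\rho$, so all the norms below are bounded uniformly in $\delta$. Expand the difference $e_a-e_b$ of two standard basis vectors in an orthonormal eigenbasis of $\mathbf 1^\perp$. Invisible eigenvalues contribute nothing to $s_k$. Hence $s_k=O(\delta^2(\Delta\theta_*^2)^k)$, and Theorem 1 gives part 1.

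For part 2, choose a unit eigenvector $\varphi\perp\mathbf 1$ with eigenvalue $\pm\theta_*$ and $d=\sum_c\varphi(c)\rho_c\ne0$. Let $\psi=\operatorname{sgn}d-\int\bar\rho\operatorname{sgn}d$ and $F(c)=\int\psi\rho_c$. Then
$$|\psi|\le2,\qquad \mathbb E[\psi(X_v)\mid y_v]=\delta F(y_v),\qquad F^\top\varphi=\int|d|>0 .$$
The vector $F$ is orthogonal to $\mathbf 1$ and to the eigenspaces of invisible eigenvalues. So $\|P^iF\|_2\le\theta_*^i\|F\|_2$.

Let $U=\sum_{v\in N_\ell}\psi(X_v)$. For $j<\ell$, the expected number of ordered pairs in $N_\ell$ with $j(v,w)=j$ is $\Delta^{2\ell-j}$. Consequently,
$$
|\mathbb E\,U\varphi(y_u)|=\delta(\Delta\theta_*)^\ell\frac{F^\top\varphi}C,\qquad
\mathbb EU^2\le4\Delta^\ell+\delta^2\|F\|_2^2(\Delta\theta_*)^{2\ell}\sum_{j\ge0}(\Delta\theta_*^2)^{-j}.
$$
For large $\ell$, it follows that $(\mathbb E\,U\varphi(y_u))^2/\mathbb EU^2\ge c_0$, with $c_0>0$ independent of $\delta$.

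Let $p$ be the posterior distribution of $y_u$ given $U$. Cauchy–Schwarz gives $\mathbb E(p^\top\varphi)^2\ge c_0$. Finally,
$$\max_cp(c)-1/C\ge\|p\|_2^2-1/C=\|p-\mathbf 1/C\|_2^2\ge(p^\top\varphi)^2 .$$
So the most likely label given $U$ is correct with probability at least $1/C+c_0$. $\square$

### 4.3 Three or More Classes

*Proof of Theorem 2.* **Construction.** Let
$$f=(3,-1,-2,0,\dots,0)/\sqrt{14}.$$
This is a unit vector orthogonal to $\mathbf 1$. Its entrywise square $f^2$ is not in $\operatorname{span}\{\mathbf 1,f\}$, because $f$ takes at least three values. No vector $e_a-e_b$ with $a\ne b$ is in that span either. Such a vector would be a multiple of $f$, which has three non-zero entries.

Thus each of these vectors defines a non-zero linear functional on $\{\mathbf 1,f\}^\perp$. Choose a unit vector $g$ in this space outside all their kernels. Then
$$\gamma=\min_{a\ne b}|g(a)-g(b)|>0,\qquad f^2=\tfrac1C\mathbf 1+\beta f+\alpha g+o,$$
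where $\alpha\ne0$, $|\beta|\le1$ and $o\perp\mathbf 1,f,g$. For $C=3$, one can take $g=(1,-5,4)/\sqrt{42}$. All these choices depend only on $C$.

Put $\theta=1/(4C)$ and $\lambda=(2\Delta)^{-1/2}$. Take $\Delta_0\ge32C^2$, so that $\lambda\le\theta$ and $\kappa=\Delta\theta^2\ge2$. Define
$$
P=\tfrac1C\mathbf 1\mathbf 1^\top+\lambda ff^\top+\theta gg^\top,\qquad B=C\Delta P,\qquad \rho_a(x)=\frac{1+\delta f(a)x}2\quad(x=\pm1).
$$
The matrix $P$ is symmetric and stochastic, with entries at least $1/(2C)$. Hence $\tau\le1/2$.

**Part 1.** We have $\rho_a\ge1/4$ and
$$\sum_c\big((P^k)_{ac}-(P^k)_{bc}\big)\rho_c(x)=\tfrac12\delta\lambda^k(f(a)-f(b))\,x .$$
Since $(f(a)-f(b))^2\le2$, this gives $s_k\le4\delta^22^{-k}$ and $S_\ell\le8\delta^2$. By Theorem 1, the advantage over guessing is at most $2\sqrt{8K}\,\delta\le6\delta\sqrt K$.

**Part 2.** Use Architecture 2 with
$$\zeta(x,x')=\frac1\alpha\Big(\frac{xx'}{\delta^2\lambda}-\frac{\beta x}\delta-\frac1C\Big).$$
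For a child $w$ of $v$, we have $\mathbb E[X_w\mid y_v,X_v]=\delta\lambda f(y_v)$. By Fact 4.1, conditionally on $(y_v,X_v)$, the variable $H^{(1)}_v$ has mean
$$\frac1\alpha\Big(\frac{X_v(f(y_v)-\beta)}\delta-\frac1C\Big)$$
and variance at most $9/(\Delta\alpha^2\delta^4\lambda^2)=18/(\alpha^2\delta^4)$. The mean is at most $3/(|\alpha|\delta)$ in absolute value.

Write $Q_r=\max_a\mathbb E[(H_v^{(r)})^2\mid y_v=a]$. Averaging over $X_v$ gives
$$\mathbb E[H_v^{(1)}\mid y_v]=g(y_v)+o(y_v)/\alpha,\qquad Q_1\le27/(\alpha^2\delta^4).$$
Now $Pg=\theta g$ and $Po=0$. By Fact 4.1 and induction, for all $r\ge2$,
$$\mathbb E[H^{(r)}_v\mid y_v]=g(y_v),\qquad \operatorname{Var}(H^{(r)}_v\mid y_v)\le Q_{r-1}/\kappa,\qquad Q_r\le1+Q_{r-1}/\kappa .$$
Since $\kappa\ge2$, the variance is at most $2/\kappa+Q_1\kappa^{-(r-1)}$.

A mistake requires $|H_u^{(r)}-g(y_u)|\ge\gamma/2$. By Chebyshev's inequality, the error given any root label is at most
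$$
\frac8{\gamma^2\kappa}+\frac{108}{\alpha^2\gamma^2\delta^4\kappa^{r-1}}.
\tag{5}
$$
As $\kappa=\Delta/(16C^2)$, part 2 follows for sufficiently large $\Delta_0(C)$.

**Part 3.** Increase $\Delta_0$ so that the first term of (5) is at most $\theta\gamma/16$. Then choose $r$ so that the second term is as well. Classify each child $w$ of the root from its own subtree using $r$ layers, and call the result $\hat y_w$.

Given $y_u$, the mean of
$$\frac1{\Delta\theta}\sum_{w\in\mathrm{ch}(u)}g(\hat y_w)$$
is within $\theta^{-1}\cdot2\cdot\theta\gamma/8=\gamma/4$ of $g(y_u)$. Round this statistic to the nearest entry of $g$. By Fact 4.1 with $x=\Delta\theta\gamma/4\le\Delta$, the error is at most $2\exp(-\Delta\theta^2\gamma^2/64)$. A final increase of $\Delta_0$ completes the proof. $\square$

### 4.4 Two Classes

*Proof of Theorem 3.* Write $z=r_0/(1-r_0)$.

**The linear statistic.** Unrolling the recursion
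$$L_0(v)=t(X_v),\qquad L_{k+1}(v)=(1-r_{k+1})\Big[\frac{t(X_v)}{1-r_0}+\theta\sum_{w\in\mathrm{ch}(v)}L_k(w)\Big]$$
shows that $L_\ell(u)$ is the statistic in (1). We claim that
$$\mathbb E[L_k(v)\mid y_v]=r_ky_v,\qquad \mathbb EL_k(v)^2=r_k .\tag{6}$$
For $k=0$, this follows from $\int t(\rho_++\rho_-)=0$ and $\int t(\rho_+-\rho_-)=2r_0$.

Suppose (6) holds for $k$, and put $\sigma=z+\kappa r_k$. By Fact 4.1, the bracket has conditional mean $\sigma y_v$. Its conditional variance, averaged over $y_v$, is
$$\frac{r_0-r_0^2}{(1-r_0)^2}+\Delta\theta^2r_k=\sigma .$$
Its second moment is therefore $\sigma+\sigma^2$. Since $1-r_{k+1}=1/(1+\sigma)$, this proves (6) for $k+1$. In particular, $\mathbb E(y_u-L_\ell)^2=1-r_\ell$.

**Belief propagation.** For an observation $O$ of a label $y\in\{\pm1\}$, let $\eta(O)$ be the least number such that, under *every* prior on $y$,
$$\operatorname{Var}\mathbb E[y\mid O]\le\eta(O)\operatorname{Var}y .$$
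Equivalently, $\mathbb E\operatorname{Var}(y\mid O)\ge(1-\eta(O))\operatorname{Var}y$. We need three standard properties, whose proofs we include.

(i) If $O_1,O_2$ are independent given $y$, then $1-\eta(O_1,O_2)\ge(1-\eta(O_1))(1-\eta(O_2))$. Indeed, conditioning on $O_1$ only changes the prior under which $O_2$ is observed.

(ii) Suppose $O$ depends on $y$ only through a child's label $y'$, and has coefficient $\eta$ as an observation of $y'$. Then its coefficient as an observation of $y$ is at most $\theta^2\eta$. To see this, note that $\mathbb E[y\mid y']$ is affine in $y'$ with slope $\theta\operatorname{Var}y/\operatorname{Var}y'$. Also $\operatorname{Var}y'=1-\theta^2(\mathbb Ey)^2\ge\operatorname{Var}y$. Hence
$$\operatorname{Var}\mathbb E[y\mid O]\le\theta^2\eta\,\frac{(\operatorname{Var}y)^2}{\operatorname{Var}y'}\le\theta^2\eta\operatorname{Var}y .$$

(iii) We have $\eta(X_u)\le2r_0$. Under the prior $(\pi,1-\pi)$, the ratio of variances is
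$$\pi(1-\pi)\int\frac{(\rho_+-\rho_-)^2}{\pi\rho_++(1-\pi)\rho_-}\le\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}=2r_0 .$$

Let $\eta_k$ be the coefficient of the decorated ball of radius $k$. The root degree $D\sim\mathrm{Poi}(\Delta)$ is independent of its label. Conditioning on $D$ and applying (i) and (ii) gives
$$1-\eta_{k+1}\ge(1-\eta_0)\,\mathbb E(1-\theta^2\eta_k)^D=(1-\eta_0)e^{-\kappa\eta_k}.\tag{7}$$

We claim that $\eta_k\le2r_k$ for all $k$. If $r_0\ge1/2$, this holds because $r_k\ge r_0$. Otherwise $z<1$, and we use induction starting from (iii). Put $\omega=\kappa r_k$. Since $1-2r_0=(1-z)/(1+z)$ and $e^{-2\omega}\ge(1-\omega)/(1+\omega)$,
$$
1-\eta_{k+1}\ge\frac{1-z}{1+z}\cdot\frac{1-\omega}{1+\omega}
=\frac{1-z-\omega+z\omega}{1+z+\omega+z\omega}
\ge\frac{1-z-\omega}{1+z+\omega}=1-2r_{k+1}.
$$
Thus $R_\ell\le\eta_\ell\le2r_\ell$, which is the first assertion.

**Classification error.** Now put $\omega=\kappa r_{\ell-1}$. Under the uniform prior, observing $X_u$ leaves expected variance exactly $1-r_0$. The argument for (7) therefore gives
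$$1-R_\ell\ge(1-r_0)e^{-\kappa\eta_{\ell-1}}\ge\frac{e^{-2\omega}}{1+z}\ge e^{-2(z+\omega)}.$$
If $m$ is the posterior mean given some observation, the Bayes error for that observation is $(1-\mathbb E|m|)/2$. Hence $R_\ell\ge(1-2\mathcal E^*)^2$, and so
$$2(z+\omega)\ge\log\frac1{4\mathcal E^*(1-\mathcal E^*)}.$$
Taking instead $m=\mathbb E[y_u\mid L_\ell]$, we conclude that
$$\mathcal E(\mathcal C_\ell)\le\frac{1-\mathbb Em^2}2\le\frac{\mathbb E(y_u-L_\ell)^2}2=\frac1{2+2(z+\omega)}.\qquad\square$$

### 4.5 The Symmetric Model

*Proof of Theorem 4.* **Lower bound.** Generate the labels by declaring each edge open with probability $\theta$. A child copies its parent across an open edge, and otherwise draws a fresh uniform label. Let $\mathcal O$ be the open cluster of the root.

Let $\nu=\mathrm{Ber}(q)^{\otimes C}$. Then $\rho_a=\frac12\nu+\frac12\nu(\,\cdot\mid x_a=1)$ and
$$\int(\rho_a/\nu)^2\,d\nu=1+\chi,\qquad \chi=\frac{1-q}{4q}.$$
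Call a node outside $\mathcal O$ *blank* if its feature was drawn from the first mixture component. Let $\mathcal G$ consist of the tree, the open edges, the set of blank nodes, and the features of the non-blank nodes outside $\mathcal O$. Then $\mathcal G$ is independent of $y_u$.

Fix $h\in\mathcal C_{\ell,K}$. For each cell $A$, let $m_A=|A\cap\mathcal O|$, and let $n_A$ be $m_A$ plus the number of blank nodes in $A$. Let $Y_A$ list the features of these $n_A$ nodes in uniformly random order. The output of $h$ is a function of $\mathcal G$ and the lists $Y_A$. These lists are independent given $\mathcal G$ and $y_u$.

Given $\mathcal G$ and $y_u=a$, the density of $Y_A$ relative to $\nu^{\otimes n_A}$ is $\mathbb E_J\prod_{i\in J}(\rho_a/\nu)(x_i)$, where $J$ is a uniform $m_A$-subset of $[n_A]$. If $m_A=0$, the density is one. Otherwise, with $J'$ an independent copy of $J$, its second moment is
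$$
\mathbb E(1+\chi)^{|J\cap J'|}=\sum_i\chi^i\,\mathbb E\binom{|J\cap J'|}i\le\sum_i\chi^i\binom{m_A}i\Big(\frac{m_A}{n_A}\Big)^i\le e^{\chi m_A^2/n_A}.
$$
Relative entropy is at most the logarithm of this second moment. Mutual information is at most the average relative entropy to any reference law that does not depend on $y_u$. Thus
$$I(y_u;h)\le I\big(y_u;(Y_A)_A\mid\mathcal G\big)\le\chi\,\mathbb E\sum_{A:\,m_A\ge1}\frac{m_A^2}{n_A}.$$

Given $T$ and $\mathcal O$, if $m_A\ge1$ then $n_A$ stochastically dominates $1+\mathrm{Bin}(|A|-1,1/2)$. So the conditional mean of $1/n_A$ is at most $2/|A|$. Given $T$, two nodes $v,w\in N_k$ with $j(v,w)=j$ both lie in $\mathcal O$ with probability $\theta^{j+2(k-j)}$. By Lemma 4.3 and (4),
$$
I(y_u;h)\le2\chi K\sum_{k\ge0}\sum_{j\le k}(j+3)\theta^j\kappa^{k-j}\le\frac{3K}{2q(1-\theta)^2(1-\kappa)}.
$$
Fano's inequality, $\Pr(h=y_u)\le(I(y_u;h)+\log2)/\log C$, gives the stated bound.

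**Two layers.** For the stated parameters, $\kappa=1/2$. Each child $v$ of the root counts its own children that carry keyword $c$. Given $y_v$, this count is Poisson with mean $\mu+\gamma\mathbb 1(y_v=c)$, where
$$\mu=\Delta\Big(q+\frac{(1-q)(1-\theta)}{2C}\Big),\qquad\gamma=\frac{\Delta\theta(1-q)}2 .$$
Let $v$ vote for every class whose count is at least $\mu+\gamma/2$. For large $C$, we have $\gamma\ge\Delta\theta/4$ and $\mu+3\gamma/2\le2\Delta q$. By Fact 4.1, given $y_v$, the decision on any one class is wrong with probability at most $e^{-1/(512q)}$. This is at most $\theta/8$ for large $C$.

The root outputs the class with the most votes. Given $y_u$, the number of votes for $c$ is Poisson. Its mean is at least $3\Delta\theta/4$ if $c=y_u$, and at most $\Delta(1/C+\theta/8)\le\Delta\theta/4$ otherwise. By Fact 4.1 and monotonicity in the mean, each total falls on the wrong side of $\Delta\theta/2$ with probability at most $e^{-\Delta\theta/32}$. The error is therefore at most $Ce^{-(\log C)^2/64}$, which is at most $1/C$ for large $C$. $\square$

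### 4.6 Non-asymptotic Analysis

*Proof of Proposition 3.2.* Let $M=n^{1/2-\xi}$. By Markov's inequality, the first $\ell$ generations of $T$ contain more than $M$ nodes with probability $O(\Delta^\ell/M)=O(n^{-\xi})$.

In the finite graph, condition on the root and the labels, and give the root of $T$ the same label. Let $n_j$ be the class sizes, and put $D=\sum_j|n_j/n-1/C|$. Then $\mathbb ED=O(n^{-1/2})$.

Explore the ball in breadth-first order. While at most $M$ nodes have been found, the numbers of new class-$j$ neighbours of a class-$i$ node are independent $\mathrm{Bin}(n_j-m_j,b_{ij}/n)$ variables with $m_j\le M$. In $T$, they are independent $\mathrm{Poi}(b_{ij}/C)$ variables. The standard bounds
$$d_{\rm TV}(\mathrm{Bin}(m,p),\mathrm{Poi}(mp))\le p,\qquad d_{\rm TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le|\mu-\mu'|$$
allow us to couple each step with failure probability $O(D+M/n)$.

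There are at most $M$ steps. The unexamined pairs of discovered nodes contain an edge with probability $O(M^2/n)$. The total failure probability is thus
$$O(n^{-\xi}+M/\sqrt n+M^2/n)=O(n^{-\xi}).$$
When the labelled balls agree, give them the same features. Every $h\in\mathcal L_\ell$ then makes the same prediction on both. $\square$

## 5 Conclusion and Future Work

Optimality among distance-based classifiers gives a uniform guarantee relative to belief propagation for two classes of equal expected degree. From three classes on it gives none. The best such classifier, at any radius, can be arbitrarily close to guessing while two layers of message passing are almost always correct.

Three questions remain open here.

1. We do not know whether the factor $1/2$ in Theorem 3 can be improved for the best distance-based estimator, or whether a similar guarantee holds for two classes with different expected degrees.
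2. Corollary 1.1 does not cover the case $\Delta\theta_*^2=1$.
3. Our bounds concern a single pooling stage. It would be useful to understand networks that stack a fixed number of such stages with limited width.
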